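# Bounding the Relevant Information Loss of the PCA by Subadditivity of Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Geiger and Kubin that bounds the relevant information lost by principal component analysis (PCA) for a low-rank signal in non-white, non-Gaussian noise. The proof compares the PCA with the projection onto the signal subspace, which discards only noise. It rests on subadditivity of entropy and needs no determinants, no interlacing theorem, and no Weyl inequality. The same argument sharpens the bound and gives the companion theorem on the optimality of the PCA in white noise.

## I. Introduction

Joint entropy never exceeds the sum of the marginal entropies. For Gaussian vectors, this elementary fact and its relatives yield classical matrix inequalities with little effort, as Cover and Thomas showed [1]. Can it also tell us how much information about a signal is lost when a noisy observation is reduced to its principal components? We show that it can.

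The information-theoretic study of the PCA goes back to Linsker's infomax principle [2]. Plumbley [3] turned from the information transferred to the information lost, and showed that in white Gaussian noise the PCA minimizes an upper bound on this loss. Geiger and Kubin extended his result to a class of non-Gaussian noise [4, Thm. 1]. Their main theorem [4, Thm. 2] admits an arbitrary full-rank noise covariance and, for a signal of low rank, bounds the loss in terms of the noise eigenvalues alone. For the fully Gaussian model, Giraldi et al. [5] describe the best linear reduction, which in general differs from the PCA.

The proof of the main theorem in [4], the only one we are aware of, first passes to Gaussian variables. It then writes three entropies as log-determinants and relates four spectra: those of the observation, the signal, the noise, and the projected noise. This is done by citing Cauchy's interlacing theorem and Weyl's inequality.

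We keep the passage to Gaussian variables (Section II) and replace everything after it. Our only tool is that principal components maximize Gaussian entropy, which we prove in a few lines (Section III). Comparing the PCA with the projection onto the signal subspace then removes the signal from the problem, so that only the noise spectrum enters the calculation (Section IV). The resulting bound is sharper than the original one, and we give cases in which it is attained (Section V).

## II. A Gaussian Bound on Relevant Information Loss

We use the model of [4]. Let
$$X=S+N,$$
where the signal $S$ and the noise $N$ are independent, centered random vectors in $\mathbb R^n$ with covariance matrices $C_S$ and $C_N$. The noise has a density, while the signal need not have one. The eigenvalues of $C_N$ are $\mu_1\ge\dots\ge\mu_n>0$, and those of $C_X=C_S+C_N$ are $\lambda_1\ge\dots\ge\lambda_n$. Let $S_G$ and $N_G$ be independent, centered Gaussian vectors with covariances $C_S$ and $C_N$, and put $X_G=S_G+N_G$.

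A *$k$-projection* is a $k\times n$ matrix $A$ with orthonormal rows. We write $A_c$ for any $(n-k)$-projection whose rows complete those of $A$ to an orthonormal basis. Fix $1\le M<n$. The PCA is the $M$-projection $P$ whose rows are eigenvectors of $C_X$ for $\lambda_1,\dots,\lambda_M$, with ties broken arbitrarily.

**Definition 1** (Relevant Information Loss, [3], [4]). For a projection $A$, the loss of information about $S$ is
$$L_S(X\to AX)=I(S;X\mid AX).$$

**Definition 2** (Conditional Divergence, [4]). If $(U,V)$ has a density and $(U_G,V_G)$ is Gaussian with the same first and second moments, then
$$J(U\mid V)=h(U_G\mid V_G)-h(U\mid V).$$

This is a conditional Kullback–Leibler divergence, so it is non-negative. The hypothesis of Geiger and Kubin is that the noise is more Gaussian than the observation:
$$J(P_cN\mid PN)\le J(P_cX\mid PX).\tag{1}$$
Both sides are understood to be finite, as is implicit in [4], where the underlying entropies are subtracted from each other. Our $PX$, $P_cX$, $PN$, $P_cN$ are called $\mathbf Y_M$, $\mathbf Y_c$, $\tilde{\mathbf N}_M$, $\tilde{\mathbf N}_c$ there.

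The *Gaussian upper bound* associated with an $M$-projection $A$ is
$$G(A)=h(X_G)-h(AX_G)+h(AN_G)-h(N_G).\tag{2}$$
Its name is explained by

**Lemma 1.** *If (1) holds, then $L_S(X\to PX)\le G(P)$.*

*Proof:* Given in Appendix A. ∎

This step is taken from [4], and we include its proof to be self-contained. It is the only place where (1) is used.

## III. A Property of Projected Gaussian Vectors

We use the following basic facts about differential entropy [6, Ch. 8]:

1. It is invariant under translations and orthogonal maps.
2. It obeys the chain rule and is subadditive: $h(U,V)=h(V)+h(U\mid V)\le h(V)+h(U)$, with equality for independent $U$ and $V$.
3. A scalar Gaussian variable of variance $t$ has entropy $\varphi(t)=\frac12\ln(2\pi e t)$, which increases with $t$.

Together with the QR factorization, that is, Gram–Schmidt orthogonalization, these give

**Lemma 2** (Principal Components Maximize Entropy). *Let $Z$ be a Gaussian vector whose covariance has eigenvalues $t_1\ge\dots\ge t_n>0$. Every $k$-projection $A$ satisfies*
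$$h(AZ)\le\sum_{j=1}^k\varphi(t_j).$$
*Equality holds if the rows of $A$ are eigenvectors for $t_1,\dots,t_k$. In particular, $h(Z)=\sum_{j=1}^n\varphi(t_j)$.*

*Proof:* Given in Appendix B. ∎

The statement is classical. In terms of determinants it is a case of Ky Fan's maximum principle [7]. In terms of entropy it appears in [8, Observation 4] and in [9, App. A.3], where it is deduced from the Poincaré separation theorem. Our proof combines the entropy method of [1] with the standard device of choosing a basis in triangular form.

## IV. Optimality of the PCA and Bounds on Its Loss

We begin with white noise. Its entropy is the same under all $M$-projections, so Lemma 2 immediately gives

**Theorem 1** ([4, Thm. 1]). *Suppose that $C_N=\mu I$ and that (1) holds. Then*
$$L_S(X\to PX)\le G(P)=\min_A G(A)=\frac12\ln\prod_{i=M+1}^n\frac{\lambda_i}{\mu},$$
*where $A$ ranges over all $M$-projections.*

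*Proof:* Given in Appendix C. ∎

Now let $C_N$ be arbitrary, and let the signal lie in a subspace of dimension $M$. The projection onto this subspace discards only noise. By Lemma 2, the PCA retains at least as much of the entropy of $X_G$ as that projection does. Hence the entropy discarded by the PCA is at most that of $n-M$ coordinates of pure noise. This comparison leads to the main result.

**Theorem 2** (Loss for a Low-Rank Signal). *Suppose that $\operatorname{rank}C_S\le M$ and that (1) holds. Then*
$$L_S(X\to PX)\ \le\ \frac12\ln\prod_{i=M+1}^n\frac{\mu_{i-M}}{\mu_i}\ \le\ \frac12\ln\prod_{i=M+1}^n\frac{\mu_1}{\mu_i}.\tag{3}$$

*Proof:* Given in Appendix D. ∎

The outer inequality is [4, Thm. 2], under the same hypotheses. With $r=\min\{M,n-M\}$, cancelling common factors turns the middle expression into
$$\frac12\ln\frac{\mu_1\cdots\mu_r}{\mu_{n-r+1}\cdots\mu_n}.\tag{4}$$
The loss is therefore at most $\frac M2\ln(\mu_1/\mu_n)$, however many dimensions are discarded. One could also reach (4) along the route of [4], by invoking the more general Weyl inequality that gives $\lambda_{M+j}\le\mu_j$. Our argument produces it with no further input.

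The lossless case follows as well.

**Corollary 1** (cf. [4, Cor. 3]). *If $N$ is Gaussian and $\operatorname{rank}C_S\le M$, then (3) holds. If moreover $C_N=\mu I$, then $L_S(X\to PX)=0$.*

*Proof:* The left side of (1) is zero. The right side is non-negative, and it is finite because
$$h(P_cX\mid PX)\ge h(P_cX\mid PX,S)=h(P_cN\mid PN)>-\infty.$$
So Theorem 2 applies. If $C_N=\mu I$, every factor in (3) equals one. ∎

## V. Examples

Two Gaussian examples show when (4) is attained and how far it can lie below the original bound.

### A. PCA attaining the bound

Let $N$ be Gaussian with $C_N=\operatorname{diag}(\mu_1,\dots,\mu_n)$, and suppose that $\mu_1=\dots=\mu_r$. Let $S$ have independent Gaussian coordinates, of variance $0$ for $i\le n-M$ and of variance $\mu_1-\mu_i$ for $i>n-M$. Then $\operatorname{rank}C_S\le M$.

The matrix $C_X$ is diagonal, its entries are at most $\mu_1$, and its first $M$ diagonal entries equal $\mu_1$. Keeping the first $M$ coordinates is thus an admissible choice of $P$. Since the pairs $(S_i,X_i)$ are independent,
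$$L_S(X\to PX)=\sum_{i=M+1}^n I(S_i;X_i)=\frac12\sum_{i=n-r+1}^n\ln\frac{\mu_1}{\mu_i},$$
which equals (4). For $M=1$ and for $M=n-1$ we have $r=1$, so the bound is attained for every noise spectrum.

### B. PCA with one noisy sensor

Let $M=1$, and let $N$ be Gaussian with $C_N=\operatorname{diag}(2,1,\dots,1)$. The bound of [4] is $\frac{n-1}{2}\ln2$, which grows with the number of sensors. The bound (4) is $\frac12\ln 2$ for all $n$. By the previous example, this is the exact worst case over signals of rank one.

## VI. Conclusion

Both PCA theorems of Geiger and Kubin follow from one extremal property of principal components, which is itself a direct consequence of subadditivity. For the main theorem, comparison with the signal subspace reduces the problem to three entropies of the noise. No relation between the spectra of different matrices is needed, and the bound depends on at most the $M$ largest and the $M$ smallest noise eigenvalues.

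## Appendix

### A. Proof of Lemma 1

The pair $(PX,P_cX)$ is an orthogonal image of $X$, so
$$
\begin{aligned}
L_S(X\to PX)&=h(P_cX\mid PX)-h(P_cX\mid PX,S)\\
&\overset{(a)}{=}h(P_cX\mid PX)-h(P_cN\mid PN)\\
&\overset{(b)}{\le}h(P_cX_G\mid PX_G)-h(P_cN_G\mid PN_G)\overset{(c)}{=}G(P).
\end{aligned}
$$
In $(a)$ we subtract the known signal and use the independence of $S$ and $N$. Step $(b)$ is (1) rearranged. Step $(c)$ is the chain rule $h(P_cZ\mid PZ)=h(Z)-h(PZ)$ for $Z=X_G$ and $Z=N_G$. ∎

### B. Proof of Lemma 2

Choose orthonormal coordinates in which $Z_1,\dots,Z_n$ are independent with variances $t_1,\dots,t_n$. Factor $A=QR$, where $Q$ is an orthogonal $k\times k$ matrix and $R_{ji}=0$ for $i<j$. The rows of $R=Q^TA$ are unit vectors, so
$$\operatorname{Var}\big((RZ)_j\big)=\sum_{i\ge j}R_{ji}^2\,t_i\le t_j.$$
Orthogonal invariance and subadditivity now give
$$h(AZ)=h(RZ)\le\sum_{j=1}^k h\big((RZ)_j\big)\le\sum_{j=1}^k\varphi(t_j).$$
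If the rows of $A$ are eigenvectors for $t_1,\dots,t_k$, then $AZ$ has independent coordinates with these variances, and equality holds. ∎

### C. Proof of Theorem 1

For every $M$-projection $A$, the covariance of $AN_G$ is $\mu I$. Hence
$$G(A)=h(X_G)-h(AX_G)-(n-M)\varphi(\mu).$$
By Lemma 2 this is smallest at $A=P$, where it equals $\sum_{i>M}\big(\varphi(\lambda_i)-\varphi(\mu)\big)$. Lemma 1 gives the bound on the loss. ∎

### D. Proof of Theorem 2

Choose an $M$-projection $B$ whose row space contains the range of $C_S$. Then $B_cS_G=0$, and so $B_cX_G=B_cN_G$, almost surely. Subadditivity, followed by Lemma 2 for $X_G$, gives
$$h(X_G)\le h(BX_G)+h(B_cN_G)\le h(PX_G)+h(B_cN_G).\tag{5}$$
Therefore
$$
\begin{aligned}
L_S(X\to PX)&\overset{(a)}{\le}h(B_cN_G)+h(PN_G)-h(N_G)\\
&\overset{(b)}{\le}\sum_{i=1}^{n-M}\varphi(\mu_i)+\sum_{i=1}^{M}\varphi(\mu_i)-\sum_{i=1}^{n}\varphi(\mu_i)
=\frac12\ln\prod_{i=M+1}^n\frac{\mu_{i-M}}{\mu_i}.
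\end{aligned}
$$
Step $(a)$ is Lemma 1 with (5) inserted into (2), and $(b)$ is Lemma 2 for $N_G$. The second inequality in (3) holds because $\mu_{i-M}\le\mu_1$. ∎

## References

[1] T. M. Cover and J. A. Thomas, "Determinant inequalities via information theory," *SIAM J. Matrix Anal. Appl.*, vol. 9, no. 3, pp. 384–392, 1988.

[2] R. Linsker, "Self-organization in a perceptual network," *Computer*, vol. 21, no. 3, pp. 105–117, 1988.

[3] M. D. Plumbley, "On information theory and unsupervised neural networks," Cambridge University Engineering Department, Tech. Rep. CUED/F-INFENG/TR.78, 1991.

[4] B. C. Geiger and G. Kubin, "Signal enhancement as minimization of relevant information loss," arXiv:1205.6935, 2012.

[5] L. Giraldi, O. P. Le Maître, I. Hoteit, and O. M. Knio, "Optimal projection of observations in a Bayesian setting," arXiv:1709.06606, 2017.

[6] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

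[7] K. Fan, "Maximum properties and inequalities for the eigenvalues of completely continuous operators," *Proc. Natl. Acad. Sci. USA*, vol. 37, pp. 760–766, 1951.

[8] H. S. Chang, Y. Weiss, and W. T. Freeman, "Informative sensing," arXiv:0901.4275, 2009.

[9] D. Tsur, Z. Goldfeld, and K. Greenewald, "Max-sliced mutual information," arXiv:2309.16200, 2023.
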